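\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\jw}{j\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hn}[1]{\lVert #1\rVert_{\mathrm H}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\bbW}{\mathbb W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
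\title{Stable model reduction without Gramians:\\
quasi-optimal accuracy from $k+1$ peak searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy interpolation methods reduce a linear system by repeatedly locating the frequency of largest error. We show that such peak searches, together with frequency-response samples, suffice for stable reduction with an error comparable to the best possible. Let $E$ be the smallest $H_\infty$ error among models of order $k$ whose poles have decay rates in $[1/\kappa,\kappa]$, and let $\tau>0$ be any tolerance. We give a deterministic algorithm that makes at most $k+1$ peak searches, each accurate only to a factor of four, takes $O(k^6+k^4\log\log\kappa)$ samples on the imaginary axis, and returns a stable model of order at most $k$. The error is $O(k)(E+\tau)$ for systems with one input or one output, and $O(k^2)(E+\tau)$ in general. No realization or Gramian of the system is used. The two counts do not depend on the state dimension, the numbers of inputs and outputs, the resonance frequencies, or $\tau$. We also prove that a deterministic algorithm needs $k$ such searches ($\lfloor k/2\rfloor$ for real systems) to guarantee any finite factor, and that its total number of accesses must grow like $\log\log\kappa$. The results count accesses to the system, and their constants are large.
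\end{abstract}

\section{Introduction}
Interpolatory model reduction is attractive because it touches a large system only through evaluations of its transfer function~\cite{ABG}. Balanced truncation and Hankel-norm approximation~\cite{Glover} need the system Gramians, and in return they deliver a stable model with an a priori error bound. It is natural to ask how much of this guarantee can be had when the Gramians are out of reach, as they often are for delay systems, partial differential equations, and measured responses.

The Loewner framework~\cite{Mayo} builds a model from samples at given points. The AAA algorithm~\cite{AAA} and its matrix-valued versions~\cite{GG} choose the points greedily, each time at the largest error. Neither approach guarantees stability. Stability can be imposed on AAA through convex constraints~\cite{Bradde}, and greedy sampling can be driven by error estimators~\cite{Pradovera}. Analyses of accuracy exist in particular settings, such as special function classes on an interval~\cite{DY}, or reduced basis methods for dissipative systems with known matrices~\cite{BCN}. Balanced truncation can also be approximated from samples~\cite{GGB}, provided the quadrature grid already resolves the response.

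Our starting point is the tangential algorithm of Jonas and Bamieh~\cite{JB} for multi-input, multi-output (MIMO) systems. In its basic form it finds the peak of the error on the whole frequency axis and interpolates there. It then chooses the barycentric weights to minimize the $L_2$ norm of a weighted error $M(G-R)$. The weights are computed from the controllability Gramian, and they make the model stable, as in the projection method of Gugercin~\cite{Gugercin}. The experiments in~\cite{JB} show accuracy close to that of balanced truncation. Bounds on the true error, an adaptation to sparse systems, and more efficient frequency selection are left there as future work. Behind all three lies one question: do about $k$ peak searches reveal enough about a system to find a nearly optimal stable model of order $k$, even without a Gramian?

Two earlier lines of work come closest to an answer. Megretski~\cite{Megretski} and Sou, Megretski, and Daniel~\cite{SMD} relax $H_\infty$ reduction to a quasi-convex problem. For scalar systems this loses a factor of order $k$, provided the constraints are imposed at every frequency. Cutting-plane methods can enforce those constraints, but their usual iteration bounds grow with the number of unknowns and with the logarithms of the accuracy and the conditioning. In learning theory, a target of order exactly $k$ can be identified from evaluations and about $k$ counterexamples~\cite{Angluin,Beimel}. Those arguments rest on exact ranks or exact equality tests, so they do not cover a system that is only close to one of order $k$.

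We answer the question affirmatively, with an algorithm that keeps the greedy loop of~\cite{JB} and replaces the Gramian by samples. Our contributions are the following.
\begin{itemize}
\item An algorithm whose iterates are all stable, and which comes within a factor polynomial in $k$ of the best order-$k$ error after $k+1$ peak searches (Theorem~\ref{thm:main} and Corollary~\ref{cor:order}). The comparison is with models whose decay rates lie in a given range. That range enters the sample count only through a double logarithm.
\item A version that raises the degree by one at each peak search and satisfies a similar bound for all orders at once (Corollary~\ref{cor:any}).
\item A substitute for the exact rank argument that tolerates perturbations. Any good fit to the samples cancels those poles of a best approximant that the samples resolve, whatever spurious poles the fit has (Theorem~\ref{thm:den}). Every large peak then leads to a further pole (Theorem~\ref{thm:progress}).
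\item Lower bounds for deterministic algorithms. For complex systems the number of peak searches is optimal to within one, and the double logarithm cannot be removed (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier Gramian-free guarantee of this kind in which the number of searches depends on the target order alone.

Section~\ref{sec:form} states the results, and Section~\ref{sec:models} collects facts about models with prescribed poles. Section~\ref{sec:weights} constructs a stable model from the current samples. Section~\ref{sec:points} selects new samples and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds. The technical lemmas are proved in the Appendix.

\section{Problem formulation and main results}\label{sec:form}
\begin{notation}
The system $G$ is a bounded $p\times q$ matrix function on $j\mathbb R\cup\{\infty\}$. We put $D:=G(\infty)$ and write $\norm G_\infty$ for the supremum of the spectral norm. A \emph{model} is a proper rational matrix function with no poles on the imaginary axis, and its \emph{order} is its McMillan degree. It is \emph{stable} if its poles lie in the open left half-plane.
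\end{notation}
Usually $G$ is the frequency response of a stable system. We assume neither rationality nor continuity, so bounded measurement errors may be counted as part of $G$. Coefficients may be complex, and real systems are treated in Section~\ref{sec:real}.

An algorithm may access $G$ in two ways.
\begin{itemize}
\item A \emph{sample} returns $G(\jw)$ at a chosen $\omega\in\mathbb R\cup\{\infty\}$.
\item A \emph{peak search} takes a model $R$ and returns some $\omega_0\in\mathbb R\cup\{\infty\}$ with
\begin{equation}\label{eq:peak}
\norm{G(\jw_0)-R(\jw_0)}\ge\tfrac14\norm{G-R}_\infty .
\end{equation}
\end{itemize}
A peak search is the maximum-error rule of~\cite{JB}, allowed to be inexact. Any method that ensures~\eqref{eq:peak} may be used, for example the level-set method~\cite{BS}.

Let $E_k$ be the infimum of $\norm{G-G_*}_\infty$ over stable models $G_*$ of order at most $k$. Let $E_{k,\kappa}$ be the same infimum over those $G_*$ whose poles have real parts in $[-\kappa,-1/\kappa]$. The imaginary parts are unrestricted. Throughout, $k\ge1$, $\kappa\ge3$, and $\tau>0$ are inputs to the algorithm.

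\begin{theorem}\label{thm:main}
Let $\eps:=E_{k,\kappa}+\tau$. Algorithm~\ref{alg:main} makes at most $k+1$ peak searches and takes $O(k^6+k^4\log\log\kappa)$ samples, with an absolute implied constant. It returns a stable model $R$ whose entries have a common denominator of degree $k$, such that $R(\infty)=D$ and
\[
\norm{G-R}_\infty\le4000\,k\,\eps .
\]
If $\min(p,q)=1$, then $R$ has order at most $k$.
\end{theorem}

The algorithm does not need to know $E_{k,\kappa}$. For general $p$ and $q$ its output can be compressed to order $k$, and then put in the left-tangential barycentric form of~\cite{JB},
\begin{equation}\label{eq:JB}
R_{\mathrm t}=\left[\begin{array}{c|c}
\cA-\cB_M\bbW&\cB_N-\cB_MD\\ \hline \bbW&D\end{array}\right].
\end{equation}
Here $\cA=\operatorname{diag}(\jw_i)$, the $i$th rows of $\cB_M$ and $\cB_N$ are $u_i^*$ and $u_i^*G(\jw_i)$, and $\bbW$ is the weight matrix. Our directions $u_i$ need not be singular vectors of $G(\jw_i)$.

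\begin{corollary}\label{cor:order}
With no further access to $G$, one obtains a stable model $R_k$ of order at most $k$ with
\[
\norm{G-R_k}_\infty\le33000\,k^2\eps .
\]
With at most $k$ further samples, one obtains a stable, generally complex, interpolant~\eqref{eq:JB} with at most $k$ states and $\norm{G-R_{\mathrm t}}_\infty\le(k+1)\norm{G-R_k}_\infty$.
\end{corollary}

The order need not be fixed in advance.

\begin{corollary}\label{cor:any}
Run the loop of Algorithm~\ref{alg:main} with $k=m$ in its $m$th iteration, for $m=1,2,\dots$, keeping all samples. For every $r\ge1$, the iterate with the smallest reported peak among the first $2r$ has error at most $8000\,r\,(E_{r,\kappa}+\tau)$.
\end{corollary}

\begin{remark}[The role of $\kappa$]\label{rem:kappa}
Suppose $G$ is a stable model of any order, and let $L:=\sup_\omega(1+\omega^2)\norm{G'(\jw)}$. Then
\[
E_{k,\kappa}\le E_k+L/\kappa .
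\]
Indeed, let $\zeta(s):=(\kappa s+1)/(s+\kappa)$. In the variable $z=(1-s)/(1+s)$, this map is multiplication by $(\kappa-1)/(\kappa+1)$. If $G_*$ is stable, then $G_*\circ\zeta$ has the same order, and its poles lie in the disc with diameter $[-\kappa,-1/\kappa]$. The maximum principle gives $\norm{(G-G_*)\circ\zeta}_\infty\le\norm{G-G_*}_\infty$. It also gives $\norm{dG/dz}\le L/2$ for $|z|\le1$, so $\norm{G-G\circ\zeta}_\infty\le L/\kappa$.

Thus any $\kappa\ge L/\tau$ yields $\eps\le E_k+2\tau$. Even a gross overestimate of $L$ has little effect on the sample count.
\end{remark}

\begin{theorem}\label{thm:lower}
Fix $k$, $\kappa$, $\tau$, and $K\ge1$. Consider a deterministic algorithm that stops after finitely many accesses and returns a model $R$ with $\norm{G-R}_\infty\le K(E_{k,\kappa}+\tau)$, for every scalar stable rational $G$ and all answers satisfying~\eqref{eq:peak}. Its models may have any order. Then, in the worst case:
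\begin{enumerate}
\item it makes at least $k$ peak searches, or at least $\lfloor k/2\rfloor$ if it is only required to handle real $G$;
\item it makes more than $\log_2\!\big(\log\kappa/(2\log(16K))\big)$ accesses in total.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} follows the poles of a nearly best approximant $G_*$, which the algorithm never sees. A central observation in~\cite{JB} is that the weighted error $M(G-R)$ has no poles other than those of $G$. We use an all-pass weight $M$, so that the weighted and true errors have the same norm at each frequency. We then show that, up to small terms, the weighted error has only those poles of $G_*$ that have not yet been found. Each large peak uncovers one of them, and there are at most $k$.

\section{Models with prescribed poles}\label{sec:models}
\subsection{All-pass factors and the Hankel norm}
We label a stable pole $-\bar a$ by its mirror image $a$.
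\begin{notation}
For $a$ and $w$ in the open right half-plane, let
\begin{gather*}
\phi_a(s):=\frac{s-a}{s+\bar a},\qquad
d\nu_a(\omega):=\frac{\re a}{\pi|\jw-a|^2}\,d\omega,\\
\beta(a,w):=1-|\phi_a(w)|^2=\frac{4\re a\,\re w}{|w+\bar a|^2}.
\end{gather*}
For a finite multiset $\Lambda$ of such points, let $\phi_\Lambda:=\prod\phi_a$, $\nu_\Lambda:=\sum\nu_a$, and $d_\Lambda(s):=\prod(s+\bar a)$, with $a$ ranging over $\Lambda$. The space $\cR_\Lambda$ consists of the functions $Y/d_\Lambda$, where $Y$ is a matrix polynomial of degree at most $|\Lambda|$. The space $\cK_\Lambda$ consists of its strictly proper scalar members. Sums of multisets add multiplicities.
\end{notation}
The probability measure $\nu_a$ is harmonic measure at $a$. Harnack's inequality gives
\begin{equation}\label{eq:harnack}
\frac{d\nu_a}{d\nu_w}\le\frac{1+|\phi_a(w)|}{1-|\phi_a(w)|}\le\frac4{\beta(a,w)} .
\end{equation}
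If $\Lambda=\{a_1,a_2,\dots\}$, the Takenaka--Malmquist functions
\begin{equation}\label{eq:TM}
\theta_i(s):=\frac{\sqrt{2\re a_i}}{s+\bar a_i}\prod_{l<i}\phi_{a_l}(s)
\end{equation}
form an orthonormal basis of $\cK_\Lambda\subset H_2$ for the measure $d\omega/2\pi$.

Let $\Pi_+$ and $\Pi_-$ be the projections of $L_2$ onto $H_2$ and $H_2^\perp$. For $F\in L_\infty$, the Hankel norm $\hn F\le\norm F_\infty$ is the norm of the operator $x\mapsto\Pi_+(Fx)$ on $H_2^\perp$. Let $H_\infty^-$ denote the bounded analytic functions on the left half-plane. We use two classical results, both found in~\cite{Glover}.
\begin{itemize}
\item Nehari's theorem: $\hn F=\min\{\norm{F-Z}_\infty:Z\in H_\infty^-\}$.
\item Every stable model has a best Hankel-norm approximant among stable models of order at most $k$. It is given by explicit formulas and can be taken real when the model is real.
\end{itemize}
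We write $[F]_+$ for the strictly proper stable part of $F$, that is, the sum of its principal parts in the left half-plane.

The first lemma is a Hankel-norm form of Bernstein's inequality for rational functions~\cite{BE}.

\begin{lemma}\label{lem:bern}
If $F\in\cR_\Lambda$ and $\re w\ge0$, then
\begin{equation}\label{eq:bern}
\norm{F'(w)}\le\hn F\sum_{a\in\Lambda}\frac{2\re a}{|w+\bar a|^2}.
\end{equation}
The variation of $F$ over a frequency interval $I$ is therefore at most $2\pi\nu_\Lambda(I)\hn F$. Its variation along a ray $\{\jw+x:x\ge0\}$ is at most $2|\Lambda|\hn F$, and so
\begin{equation}\label{eq:sup}
\norm{F-F(\infty)}_\infty\le2|\Lambda|\hn F .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mult}
If $F\in\cR_\Lambda$, and $h\in H_\infty$ is scalar with $\norm h_\infty\le1$, then $\hn{\bar hF}\ge\hn F\prod_{a\in\Lambda}|h(a)|$.
\end{lemma}

Both proofs are in the Appendix.

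\subsection{Grids and resolved poles}
For an integer $N\ge1$, split $\mathbb R$ into $N|\Lambda|$ consecutive \emph{cells} $I_i$ with $\nu_\Lambda(I_i)=1/N$. The grid $\Omega(\Lambda,N)$ consists of the points $\omega_i\in I_i$ that halve the $\nu_\Lambda$-measure of their cells. For a single point $w$ they are
\[
\omega_i=\im w-(\re w)\cot\big(\pi(i-\tfrac12)/N\big).
\]
The \emph{gaps} of a finite set $S\subset\mathbb R$ are the components of its complement in the circle $\mathbb R\cup\{\infty\}$. Every gap of $\Omega(\Lambda,N)$ has $\nu_\Lambda$-measure $1/N$.

\begin{definition}
A point $a$ is \emph{$k$-resolved} by $S$ if every gap $I$ of $S$ has $\nu_a(I)\le1/(200k^3)$.
\end{definition}

A rational function that is small on $S$ can be arbitrarily large between samples. It cannot, however, be large in logarithmic mean.

\begin{lemma}\label{lem:log}
Let $F\in\cR_\Xi$ with $|\Xi|\le d$, and let $\norm{F(\jw)}\le1$ for $\omega\in S$. Suppose every gap of $S$ has $\nu_a$-measure at most $1/N$, where $N>4\pi d>0$. Then
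\[
\int\log^+\!\big(\tfrac12\norm{F(\jw)}\big)\,d\nu_a(\omega)\le\frac{4\pi d^2}N .
\]
\end{lemma}
The proof is in the Appendix. The lemma places no condition on the location of $\Xi$.

\section{Weight optimization}\label{sec:weights}
Suppose a finite set $S$ of frequencies has been sampled. We choose the poles of the model, and hence its all-pass weight, from these samples. We then choose its numerator. The two grid sizes used below are
\[
N_1:=2^{15}k^2,\qquad N_2:=2^{23}k^4 .
\]
The analysis refers to the following comparison model.

\begin{assumption}\label{ass:star}
The number $\eps$ satisfies $\eps\ge E_{k,\kappa}+\tau$. The model $G_*\in\cR_\cP$ satisfies $\norm{G-G_*}_\infty\le\eps$, where $|\cP|\le k$ and $1/\kappa\le\re a\le\kappa$ for all $a\in\cP$. The multiset $\cQ\subset\cP$ consists of the points that are not $k$-resolved by $S$.
\end{assumption}

\subsection{The denominator}
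We impose the relaxation of~\cite{Megretski,SMD} on $S$ only.
\begin{problem}\label{pr:den}
Minimize $\gamma\ge0$ over real scalar polynomials $\mu$ and $p\times q$ polynomials $Y$, both of degree at most $2k$, subject to
\begin{align*}
\norm{\mu(\omega)G(\jw)-Y(\omega)}&\le\gamma\,\mu(\omega)&&(\omega\in S),\\
\mu(\omega)&\ge(1+\omega^2)^k&&(\omega\in\mathbb R).
\end{align*}
\end{problem}
For fixed $\gamma$ this is a semidefinite feasibility problem. On the imaginary axis, every stable model of order at most $k$ equals some admissible $Y/\mu$. To see this, multiply its numerator and denominator by the conjugate of the denominator, by a power of $1+\omega^2$, and by a large constant. Hence the infimum of $\gamma$ is at most $E_{k,\kappa}$.

We take any feasible point within $\tau$ of the infimum, so that $\gamma\le\eps$. We then factor
\begin{equation}\label{eq:factor}
\mu(\omega)=c\,|d_\Lambda(\jw)|^2,\qquad c>0,\quad|\Lambda|=k,
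\end{equation}
and use the weight $M:=\phi_\Lambda^{-1}$. The part of $G_*$ that this weight fails to cancel is
\begin{equation}\label{eq:Psi}
\Psi:=[\phi_\Lambda^{-1}G_*]_+\in\cR_\cP .
\end{equation}
Up to a term of size $\eps$, only unresolved poles contribute to it.

\begin{theorem}\label{thm:den}
Under Assumption~\ref{ass:star}, there is $\Psi_\cQ\in\cR_\cQ$ with $\hn{\Psi-\Psi_\cQ}\le8\eps$.
\end{theorem}
\begin{proof}
Regard $F:=Y/\mu$ as a rational function of $s=\jw$. Its denominator is $c\prod_{a\in\Lambda}(s+\bar a)(a-s)$, so
\[
\phi_\Lambda F\in\cR_{\Lambda+\Lambda},\qquad \phi_\Lambda^{-1}F\in H_\infty^- .
\]
The function $\phi_\Lambda(G_*-F)/(2\eps)$ lies in $\cR_{\cP+\Lambda+\Lambda}$ and has norm at most one on $S$. Let $h$ be the outer function whose modulus on the axis is
\[
|h|=\min\big(1,\;4\eps/\norm{G_*-F}\big).
\]
Then $\log|h(a)|=\int\log|h|\,d\nu_a$. For $a\in\cP\setminus\cQ$, Lemma~\ref{lem:log} with $d=3k$ and $N=200k^3$ gives $-\log|h(a)|\le36\pi/(200k)$. Since $36\pi/200<\log2$,
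\begin{equation}\label{eq:prod}
\prod_{a\in\cP\setminus\cQ}|h(a)|\ge\tfrac12 .
\end{equation}

Put $X:=[\phi_\cQ^{-1}\Psi]_+$. The factor $\phi_\cQ^{-1}$ cancels the poles labeled by $\cQ$, so $X\in\cR_{\cP\setminus\cQ}$. Moreover, $X$ differs from $\phi_\cQ^{-1}\phi_\Lambda^{-1}(G_*-F)$ by an element of $H_\infty^-$, and $\bar h\in H_\infty^-$. Therefore
\[
\hn{\bar hX}\le\norm{h\,(G_*-F)}_\infty\le4\eps .
\]
Lemma~\ref{lem:mult} and~\eqref{eq:prod} give $\hn{\phi_\cQ^{-1}\Psi}=\hn X\le8\eps$.

By Nehari's theorem, some $Z\in H_\infty^-$ satisfies $\norm{\Psi-\phi_\cQ Z}_\infty\le8\eps$. Take $\Psi_\cQ:=[\phi_\cQ Z]_+$. This function lies in $\cR_\cQ$ and differs from $\phi_\cQ Z$ by an element of $H_\infty^-$, which proves the claim.
\end{proof}

\subsection{The numerator}
The fit $Y/\mu$ may be unstable and may have spikes between the samples, so we discard $Y$. If we could evaluate $G$ off the axis, we would interpolate at $\Lambda$. This is the familiar choice that makes the error divisible by $\phi_\Lambda$~\cite{Panzer}. We reproduce its effect with samples on the axis.

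Let $\theta$ be the row vector of the functions~\eqref{eq:TM}. Let $I_i$ and $\omega_i$ be the cells and points of $\Omega(\Lambda,N_1)$. Define
\begin{align*}
\cT[F]&:=\frac1{2\pi}\int_{\mathbb R}\theta^*\theta\otimes F\,d\omega,\\
\hT[F]&:=\sum_i\Big(\frac1{2\pi}\int_{I_i}\theta^*\theta\,d\omega\Big)\otimes F(\jw_i).
\end{align*}

\begin{lemma}\label{lem:T}
Let $F^*$ denote the pointwise adjoint on the axis.
\begin{enumerate}
\item If $F$ is a stable model, then $\norm{\cT[F]}=\hn{\phi_\Lambda F^*}$ and $\cT[\phi_\Lambda F]=0$.
\item For every bounded $F$, $\norm{\hT[F]}\le\norm F_\infty$.
\item If $F\in\cR_\Xi$, then $\norm{\hT[F]-\cT[F]}\le2\pi|\Xi|\norm F_\infty/N_1$.
\end{enumerate}
\end{lemma}
The first part is a standard identity from Sarason's theory~\cite{Sarason}. All three parts are proved in the Appendix.

\begin{problem}\label{pr:num}
Minimize $\norm{\hT[G-R]}$ over $R\in\cR_\Lambda$ with $R(\infty)=D$.
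\end{problem}
The objective is the spectral norm of a matrix that is affine in finitely many unknowns. The problem is therefore a semidefinite program, and its minimum is attained. Every feasible $R$ is stable.

\begin{theorem}\label{thm:num}
Under Assumption~\ref{ass:star}, let $R$ solve Problem~\ref{pr:num}. On the imaginary axis, the weighted error $H:=\phi_\Lambda^{-1}(G-R)$ has the form
\begin{equation}\label{eq:H}
H=\Psi-\chi^*+\Delta,\qquad\norm\Delta_\infty\le2\eps,
\end{equation}
where $\chi\in\cR_\Lambda$ is strictly proper and
\begin{equation}\label{eq:chi}
\hn\chi\le8\eps+\norm\Psi_\infty/(400k).
\end{equation}
\end{theorem}
\begin{proof}
The function $G_*-\phi_\Lambda\Psi$ is stable. It equals $\phi_\Lambda(\phi_\Lambda^{-1}G_*-\Psi)$, and the second factor has no poles in the left half-plane. Hence it lies in $\cR_\Lambda$. With $D_0:=D-G_*(\infty)$, the model
\[
R_*:=G_*-\phi_\Lambda\Psi+D_0
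\]
is feasible in Problem~\ref{pr:num}. Put $\Delta:=\phi_\Lambda^{-1}(G-G_*-D_0)$. Then $\norm\Delta_\infty\le2\eps$ and $G-R_*=\phi_\Lambda(\Psi+\Delta)$. Since $\phi_\Lambda\Psi\in\cR_{\Lambda+\cP}$, Lemma~\ref{lem:T} gives
\[
\norm{\hT[G-R_*]}\le2\eps+4\pi k\norm\Psi_\infty/N_1 .
\]
Let $V:=R-R_*$. By the optimality of $R$, the norm $\norm{\hT[V]}$ is at most twice this bound.

The function $\chi:=\phi_\Lambda V^*$ is the boundary value of a strictly proper $q\times p$ element of $\cR_\Lambda$, and it satisfies~\eqref{eq:H}. By~\eqref{eq:sup}, $\norm V_\infty=\norm\chi_\infty\le2k\hn\chi$. Lemma~\ref{lem:T} now gives
\[
\hn\chi=\norm{\cT[V]}\le\norm{\hT[V]}+\frac{4\pi k^2}{N_1}\hn\chi .
\]
The last coefficient is less than $1/2$. Thus $\hn\chi\le8\eps+16\pi k\norm\Psi_\infty/N_1$, which implies~\eqref{eq:chi}.
\end{proof}

\subsection{The real-valued case}\label{sec:real}
Suppose $G(-\jw)=\overline{G(\jw)}$. We may then keep $S$ symmetric about zero at no cost. Averaging a feasible pair of Problem~\ref{pr:den} with $(\mu(-\omega),\overline{Y(-\omega)})$ preserves $\gamma$ and makes $\Lambda$ closed under conjugation.

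The grid $\Omega(\Lambda,N_1)$ is then symmetric, and $\overline{\theta(\bar s)}$ is another orthonormal basis of $\cK_\Lambda$. So the convex objective of Problem~\ref{pr:num} is invariant under $R(s)\mapsto\overline{R(\bar s)}$, and averaging gives a real minimizer. All iterates, and the model $R_k$ of Corollary~\ref{cor:order}, can therefore be taken real with the same bounds.

\section{Sample point selection}\label{sec:points}
\subsection{Finding the scale of a peak}
A peak search on $R$ returns a frequency $\omega_0$, and one sample gives $e:=\norm{H(\jw_0)}$. If $e=0$, then $R=G$. Otherwise $\omega_0$ is finite, because $R(\infty)=D$.

The peak indicates where to sample, but not how wide the responsible feature is. To find the width, we follow the harmonic extension of the weighted error along the points
\[
w_t:=\jw_0+2^t,\qquad|t|\le T:=\lceil\log_2(100k\kappa)\rceil .
\]
Choose unit vectors $u$ and $v$ with $u^*H(\jw_0)v=e$, and define
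\begin{equation}\label{eq:g}
g(t):=\frac1{N_1}\sum_{\omega\in\Omega(\{w_t\},N_1)}\re\big(u^*H(\jw)v\big).
\end{equation}
When $e$ is large compared with $k\eps$, the function $g$ falls from about $e$ to about zero. It is nearly constant except near unresolved poles, so it has at most $k+1$ plateaus. Algorithm~\ref{alg:scale} locates crossings of $2k+1$ levels, which cannot all lie on plateaus.

\begin{algorithm}
\caption{Scale search and refinement}\label{alg:scale}
\begin{algorithmic}[1]
\Require $S$, $\Lambda$, $R$, $\omega_0$, $e>0$
\For{$i=0,\dots,2k$}
 \State $\ell_i\gets e/4+ie/(4k)$, \ $(t^-,t^+)\gets(-T,T)$
 \While{$t^+-t^->1$}
  \State $t\gets\lfloor(t^-+t^+)/2\rfloor$; compute $g(t)$ from~\eqref{eq:g}
  \State \textbf{if} $g(t)\ge\ell_i$ \textbf{then} $t^-\gets t$ \textbf{else} $t^+\gets t$
 \EndWhile
 \State Sample $G$ on $\Omega(\{w_{t^-}\},N_2)$ and add this grid to $S$
\EndFor
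\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:progress}
Under Assumption~\ref{ass:star}, suppose $e\ge1000k\eps$. Then $\cQ$ is nonempty, and after Algorithm~\ref{alg:scale} some point of $\cQ$ is $2k$-resolved by $S$.
\end{theorem}
\begin{proof}
\emph{Step 1: sizes.} By~\eqref{eq:peak}, \eqref{eq:sup}, and Theorem~\ref{thm:num},
\[
\norm\Psi_\infty\le4e+2k\hn\chi+2\eps\le4e+18k\eps+\tfrac1{200}\norm\Psi_\infty .
\]
With Theorem~\ref{thm:den} and~\eqref{eq:chi}, this gives
\begin{equation}\label{eq:sizes}
\norm\Psi_\infty\le5e,\quad\hn{\Psi_\cQ}\le6e,\quad2k\hn\chi\le e/20 .
\end{equation}

\emph{Step 2: quadrature.} Define
\[
f(w):=\re\big(u^*\Psi(w)v-v^*\chi(w)u\big).
\]
This function is bounded and harmonic in the right half-plane, and $f(w)=\int f(\jw)\,d\nu_w(\omega)$. By~\eqref{eq:H}, it is within $2\eps$ of $\re(u^*Hv)$ on the axis. By Lemma~\ref{lem:bern} and~\eqref{eq:sizes}, its total variation on the axis is at most $12\pi ke$. Comparing the integral with~\eqref{eq:g} cell by cell, we obtain
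\begin{equation}\label{eq:quad}
|g(t)-f(w_t)|\le2\eps+\frac{12\pi ke}{N_1}\le\frac e{100k}.
\end{equation}

\emph{Step 3: the ends of the ray.} Consider the ray $\jw_0+x$, $x>0$. The points of $\cP$ have real parts in $[1/\kappa,\kappa]$. Integrating~\eqref{eq:bern} therefore bounds the variation of $\Psi$ on each of $(0,2^{-T}]$ and $[2^T,\infty)$ by
\[
5e\cdot2k\kappa\,2^{-T}\le e/10 .
\]
The variation of $\chi$ on the whole ray is at most $e/20$. Also $f(\jw_0)\ge e-2\eps$ and $f(\infty)=0$. With~\eqref{eq:quad}, these facts give $g(-T)>3e/4$ and $g(T)<e/4$. Each bisection therefore ends at an integer $t_i$ with
\begin{equation}\label{eq:cross}
g(t_i)\ge\ell_i>g(t_i+1).
\end{equation}

\emph{Step 4: the plateaus.} Put $\delta:=1/(1000k)$. For $a\in\cQ$, let $\beta_a(x):=\beta(a,\jw_0+x)$ and $\rho_a:=|a-\jw_0|$. Let $c_a:=(\re a)/\rho_a\in(0,1]$. In the variable $y=\log(x/\rho_a)$,
\[
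\beta_a=\frac{2c_a}{\cosh y+c_a},
\]
and hence $c_a\exp(-|y|)\le\beta_a\le4c_a\exp(-|y|)$. It follows that $\{x:\beta_a(x)>2\delta\}$ is an interval, possibly empty, and that
\[
\int_{\{\beta_a\le2\delta\}}\beta_a(x)\,\frac{dx}x\le16\delta .
\]
Remove these intervals from $(0,\infty)$. The remaining set $U$ has at most $k+1$ components.

On the ray, inequality~\eqref{eq:bern} for $\Psi_\cQ$ reads
\[
x\norm{\Psi_\cQ'(\jw_0+x)}\le\tfrac12\hn{\Psi_\cQ}\sum_{a\in\cQ}\beta_a(x).
\]
So the variations of $\Psi_\cQ$ over the components of $U$ sum to at most $48k\delta e=0.048e$. Since $\Psi-\Psi_\cQ\in\cR_\cP$, Theorem~\ref{thm:den} and Lemma~\ref{lem:bern} bound its variation on the ray by $16k\eps\le0.016e$. The variation of $\chi$ is at most $0.05e$. Thus $x\mapsto f(\jw_0+x)$ maps $U$ into at most $k+1$ intervals of total length at most $e/8$.

Enlarge each of these intervals by $e/(100k)$ on both sides, and call their union $J$. The lengths now sum to at most $e/8+e/25<e/4$. The levels are $e/(4k)$ apart, so $J$ contains fewer than $(k+1)+k$ of them. Hence some level $\ell_i$ lies outside $J$.

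\emph{Step 5: a new pole.} For this $i$, the segment $[2^{t_i},2^{t_i+1}]$ is not contained in $U$. Otherwise~\eqref{eq:quad} and~\eqref{eq:cross} would place $\ell_i$ in $J$. So there are $a\in\cQ$ and $x$ in this segment with $\beta_a(x)>2\delta$. The definition of $\beta$ gives $\beta_a(x)\le2\beta_a(2^{t_i})$, whence $\beta(a,w_{t_i})>\delta$.

By~\eqref{eq:harnack}, every gap of $\Omega(\{w_{t_i}\},N_2)$ has $\nu_a$-measure at most
\[
\frac4{\delta N_2}=\frac{4000}{2^{23}k^3}\le\frac1{200(2k)^3}.
\]
This grid has been added to $S$, so $a$ is $2k$-resolved.
\end{proof}

\subsection{The algorithm}
Algorithm~\ref{alg:main} combines the steps above.

\begin{algorithm}
\caption{Greedy reduction without Gramians}\label{alg:main}
\begin{algorithmic}[1]
\Require $k$, $\kappa$, $\tau$
\State $D\gets G(\infty)$, \ $S\gets\emptyset$
\For{$m=1,\dots,k+1$}
 \State Solve Problem~\ref{pr:den} to within $\tau$; get $\Lambda$ from~\eqref{eq:factor}
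 \State Sample $G$ on $\Omega(\Lambda,N_1)$; solve Problem~\ref{pr:num} for $R^{(m)}$
 \State $\omega_0\gets$ peak search on $R^{(m)}$
 \State $e^{(m)}\gets\norm{G(\jw_0)-R^{(m)}(\jw_0)}$
 \State \textbf{if} $e^{(m)}=0$ \textbf{then return} $R^{(m)}$
 \State Enlarge $S$ by Algorithm~\ref{alg:scale}
\EndFor
\State \Return the iterate $R^{(m)}$ with the smallest $e^{(m)}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps>E_{k,\kappa}$, there is a model $G_*$ of order at most $k$ as in Assumption~\ref{ass:star}. Fix it for the whole run. The set $S$ only grows, so resolved points stay resolved. By Theorem~\ref{thm:progress}, every iteration with $e^{(m)}\ge1000k\eps$ removes a point from $\cQ$. This can happen at most $k$ times. So some iteration has $e^{(m)}<1000k\eps$, and~\eqref{eq:peak} gives the error bound.

One iteration takes at most
\[
kN_1+1+(2k+1)\big(N_1\lceil\log_2 2T\rceil+N_2\big)
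\]
samples, which is $O(k^5+k^3\log\log\kappa)$. Finally, a proper row or column with a common denominator of degree $k$ has order at most $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Put $\eps:=E_{r,\kappa}+\tau$ and fix a corresponding $G_*$ with $|\cP|\le r$. Assumption~\ref{ass:star} holds in each of the $r+1$ iterations $m=r,\dots,2r$. A point that becomes $2m$-resolved in one of them is $m'$-resolved for all $m'\le2r$. By Theorem~\ref{thm:progress}, one of these iterations has $e^{(m)}<1000m\eps\le2000r\eps$. Now apply~\eqref{eq:peak}.
\end{proof}

\subsection{Order reduction and tangential form}
\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $G_*$ be as in the proof of Theorem~\ref{thm:main}. Let $R_k$ be a best Hankel-norm approximant of $R$ of order at most $k$, with feedthrough $D$. Computing it involves only the known model $R$. Since $G_*$ is a competitor,
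\[
\hn{G_*-R_k}\le2\hn{R-G_*}\le2(4000k+1)\eps .
\]
The difference $G_*-R_k$ has a common denominator of degree at most $2k$, and its value at infinity has norm at most $\eps$. By~\eqref{eq:sup},
\[
\norm{G-R_k}_\infty\le2\eps+8k(4000k+1)\eps\le33000k^2\eps .
\]

For the second claim we use the classical maximal-volume choice of nodes. Let $(A_r,B_r,C_r,D)$ be a minimal realization of $R_k$, with $r\le k$ states. If $r=0$, take $R_{\mathrm t}=D$. Otherwise consider the rows $u^*C_r(\jw I-A_r)^{-1}$ with $\norm u=1$. Together with zero they form a compact set, and by observability they span the row space. Choose $r$ of them, with data $(\omega_i,u_i)$, so that the resulting matrix $\cC$ has maximal $|\det\cC|$. By Cramer's rule, every such row is a combination of the rows of $\cC$ with coefficients of modulus at most one.

Replace $B_r$ by $\cC^{-1}(\cB_N-\cB_MD)$, and call the resulting stable model $R_{\mathrm t}$. It satisfies $u_i^*R_{\mathrm t}(\jw_i)=u_i^*G(\jw_i)$. Moreover,
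\[
R_{\mathrm t}-R_k=C_r(sI-A_r)^{-1}\cC^{-1}\mathcal E,
\]
where $\mathcal E$ has rows $u_i^*(G-R_k)(\jw_i)$. Hence $\norm{R_{\mathrm t}-R_k}_\infty\le r\norm{G-R_k}_\infty$. Since $\cC A_r=\cA\cC-\cB_MC_r$, the change of coordinates $\cC$ gives the realization~\eqref{eq:JB} with $\bbW=C_r\cC^{-1}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We prove Theorem~\ref{thm:lower} by answering the algorithm's queries adversarially. After rescaling $G$, we may assume that $\tau$ is as small as we wish.

\subsection{The number of peak searches}
A resonance can be hidden from any finite set of samples. Given real frequencies $\omega_1,\dots,\omega_n$, consider
\[
\frac1{s+1-j\xi}\prod_{l=1}^n\frac{s-\jw_l}{s-\jw_l+1}.
\]
This function vanishes at each $\jw_l$ and at infinity. As $\xi\to\infty$, its uniform distance from its first factor tends to zero. Thus for every $\eta>0$ there is a stable model of norm one that vanishes at these points and is within $\eta$ of a first-order model with decay rate one. Call such a model a \emph{spike}.

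Suppose the algorithm never makes more than $k-1$ peak searches. Start with $G_0=0$, and answer each sample using the current $G_i$. When the $i$th peak search is made, on a model $R_i$, choose a spike $P_i$ that vanishes at all frequencies sampled so far. Set
\[
G_i:=G_{i-1}\pm4^{-i}P_i,
\]
with the sign chosen so that $\norm{G_i-R_i}_\infty\ge4^{-i}$. Return an exact peak of $G_i-R_i$. Later spikes do not change earlier samples. Their total norm is at most $4^{-i}/3$, so this answer continues to satisfy~\eqref{eq:peak}.

When the algorithm returns $R$, add one last spike in the same way. The final system $G$ contains at most $k$ spikes. Hence $E_{k,\kappa}\le\eta$, while $\norm{G-R}_\infty\ge4^{-k}$. For small $\eta$ and $\tau$ this contradicts the guarantee.

For real systems, use a symmetric set of zeros and a conjugate pair of resonances. Each spike then has order two up to $\eta$, and the same argument gives the bound $\lfloor k/2\rfloor$. This proves part~1.

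\subsection{The dependence on stiffness}
Let $\eta:=1/(8K)$, assume $\tau\le\eta$, and put $F_x(s):=x/(s+x)$. On the axis, $|F_x-\frac12|=\frac12$. We maintain an interval $[x^-,x^+]$, initially $[1/\kappa,\kappa]$. The final system will be within $\eta$ of $F_x$ for some $x$ in this interval.

A sample with $|\omega|\le x^-$ is answered by $1$, and a sample with $|\omega|\ge x^+$ by $0$. If $|\omega|$ lies strictly between the endpoints, we first cut the interval at $|\omega|$ and keep the part of larger logarithmic length.

For a peak search on $R$, let $\rho:=\norm{R-\frac12}_\infty$. The final system will satisfy $\norm{G-R}_\infty\le\rho+\frac12+\eta$.
\begin{itemize}
\item If $\rho\ge1$, return a frequency where $|R-\frac12|=\rho$, and fix the value of $G$ there as for a sample. The error there is at least $\rho-\frac12$.
\item If $\rho<1$, return $\omega=\sqrt{x^-x^+}$. Fix $G(\jw)$ to be whichever of $0$ and $1$ is farther from $R(\jw)$, and keep the matching half of the interval. The error there is at least $\frac12$.
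\end{itemize}
In both cases~\eqref{eq:peak} holds, and the error is at least $\frac12$.

Suppose the algorithm stops after $n$ accesses, and treat its output as one more peak search. Then $\log(x^+/x^-)\ge2^{-n}\log\kappa$. Suppose this is at least $2\log(2/\eta)$, and take $x=\sqrt{x^-x^+}$. Since $|F_x(\jw)-1|\le|\omega|/x$ and $|F_x(\jw)|\le x/|\omega|$, the function $F_x$ is within $\eta/2$ of every value that has been fixed.

To match those values exactly, add $\sum_lc_l\,\sigma/(s-\jw_l+\sigma)$, where the $\omega_l$ are the finite frequencies concerned. As $\sigma\downarrow0$, the interpolation matrix tends to the identity and the norm of the sum tends to the largest discrepancy. So for small $\sigma$ the correction has norm at most $\eta$.

The resulting stable rational $G$ is consistent with all answers. It has $E_{k,\kappa}\le\eta$, while the output has error at least $\frac12>K(\eta+\tau)$. This contradiction shows that $2^{-n}\log\kappa<2\log(16K)$, which proves part~2.\hfill$\square$

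\section{Discussion and conclusion}
For deterministic algorithms and complex systems, the number of peak searches needed for quasi-optimal stable reduction to order $k$ is either $k$ or $k+1$. This count is independent of the size of the system, its stiffness, and the accuracy sought. Samples can take over the role of the Gramian, and their number is polynomial in $k$ apart from a doubly logarithmic term that cannot be avoided. In this sense the greedy principle of~\cite{JB}, one search for each state, is enough for accuracy as well as stability.

The results have limits. They concern Algorithm~\ref{alg:main}, and they give no error bound for the unmodified algorithm of~\cite{JB}. They count accesses in exact arithmetic, and we make no claim about the bit complexity or conditioning of the convex problems. For a dense state-space model, a level-set peak search has the same cubic cost as a Gramian. Any computational gain therefore depends on cheaper searches, such as subspace methods~\cite{Aliyev} or grids, in cases where they can be trusted to meet~\eqref{eq:peak}. Finally, the grid sizes come from worst-case estimates and are far too large for direct use, and we report no numerical experiments.

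Two questions remain. One is whether a nearly linear number of samples suffices with the same number of searches. The other is whether the factor $k^2$ for general MIMO systems can be lowered to $k$.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:bern}]
It suffices to treat a nonconstant $f=u^*Fv$ with $u$ and $v$ unit vectors, because $\hn f\le\hn F$. Let $(A,b,c)$ be a minimal balanced realization of $[f]_+$. Its Gramians equal a matrix $\Sigma$ with $\norm\Sigma=\hn f$. Then
\[
-f'(w)=\big[c(wI-A)^{-1}\Sigma^{-\frac12}\big]\,\Sigma\,\big[\Sigma^{-\frac12}(wI-A)^{-1}b\big].
\]
As functions of $w$, the entries of each bracket form an orthonormal basis of $\cK_{\Lambda'}$, where $\Lambda'\subset\Lambda$ labels the poles of $f$. The sum of squared moduli at $w$ is the same for all such bases. For the basis~\eqref{eq:TM} it is at most $\sum_{a\in\Lambda}2\re a/|w+\bar a|^2$. This proves~\eqref{eq:bern}. Each summand integrates to $2\pi\nu_a(I)$ over a frequency interval $I$, and to at most $2$ along a horizontal ray.
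\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Let $W\colon x\mapsto\Pi_+(\bar hx)$ be the adjoint of multiplication by $h$ on $H_2$. It is a contraction and leaves $\cK_\Lambda$ invariant. In the basis~\eqref{eq:TM} its restriction is triangular, with diagonal entries $\overline{h(a_i)}$. The singular values of the restriction are thus at most one and have product $\prod|h(a)|$. So the smallest of them is at least this product. The same lower bound holds for the entrywise action on $\cK_\Lambda^p$.

For $x\in H_2^\perp$ we have $\Pi_+(Fx)\in\cK_\Lambda^p$. Since $\bar hH_2^\perp\subset H_2^\perp$, we also have $\Pi_+(\bar hFx)=W\Pi_+(Fx)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Use the variable $z=\phi_a(s)$. It maps the right half-plane to the unit disc and $\nu_a$ to normalized arc length. We can write $F=Y(z)/\prod_{i=1}^d(1-\bar c_iz)$ with $|c_i|<1$ and $\deg Y\le d$. Put $\lambda:=4\pi d/N<1$ and $\rho:=(1-\lambda)/(1+\lambda)$, and define
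\[
m(z):=\prod_{i=1}^d\frac{1-\bar c_iz}{1-\rho\bar c_iz}.
\]
For $|x|\le1$ we have $|1-x|/|1-\rho x|\le2/(1+\rho)=1+\lambda$. Hence $|m|\le m_0:=(1+\lambda)^d$ on the circle.

The poles of $mF$ are labeled by the points $\rho c_i$. Their harmonic measures have density at most $(1+\rho)/(1-\rho)=1/\lambda$. By Lemma~\ref{lem:bern}, the variation of $mF$ over any gap of $S$ is at most
\[
\frac{2\pi d}{\lambda N}\norm{mF}_\infty=\tfrac12\norm{mF}_\infty .
\]
Since $\norm{mF}\le m_0$ on $S$, we get $\norm{mF}_\infty\le2m_0$. Therefore
\[
\log^+\!\big(\tfrac12\norm F\big)\le\log m_0-\log|m|
\]
on the circle. The function $m$ has no zeros or poles in the closed disc, and $m(0)=1$, so $\log|m|$ has mean zero. The integral is thus at most $\log m_0\le d\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
The matrix $\cT[F]$ represents multiplication by $F$ compressed to $\cK_\Lambda=H_2\ominus\phi_\Lambda H_2$, acting on vector-valued functions. If $F$ is stable, then $\phi_\Lambda F$ maps $H_2$ into $\phi_\Lambda H_2$, so $\cT[\phi_\Lambda F]=0$.

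The projection of $H_2$ onto $\cK_\Lambda$ is $x\mapsto\phi_\Lambda\Pi_-(\phi_\Lambda^{-1}x)$. Hence $\norm{\cT[F]}$ is the norm of $x\mapsto\Pi_-(\phi_\Lambda^{-1}Fx)$ on $\cK_\Lambda$. This map vanishes on $\phi_\Lambda H_2$, so it has the same norm on all of $H_2$. Its adjoint is the Hankel operator of $\phi_\Lambda F^*$. This proves part~1.

Next, $\hT[F]=\cT[F_0]$, where $F_0$ equals $F(\jw_i)$ on $I_i$. A compression cannot increase the norm, which proves part~2. Finally, $\norm\theta^2d\omega/2\pi=d\nu_\Lambda$ on the axis, so
\[
\norm{\hT[F]-\cT[F]}\le\sum_i\int_{I_i}\norm{F(\jw_i)-F(\jw)}\,d\nu_\Lambda(\omega).
\]
The right side is at most $1/N_1$ times the total variation of $F$. Lemma~\ref{lem:bern} gives part~3.
\end{proof}

\end{document}
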